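# When Do Off-Policy and On-Policy Policy Gradient Methods Reach the Same Policy?

Claude

*Autonomous unpublished manuscript*

## Abstract

Off-policy policy gradient methods often ascend the excursion objective in place of the on-policy return. Mambelli et al. (2024) showed that the two gradients merge as the discount factor $\gamma$ tends to 1, provided the policy induces an irreducible, aperiodic chain. We determine when this conclusion extends from gradients to the policies that training produces, for exact gradient flow with log-linear softmax policies. Among communicating MDPs, the answer is exactly the ergodic ones. For every non-ergodic kernel, we construct two features and open sets of rewards and initializations on which the methods end a constant distance apart, however close $\gamma$ is to 1. For every ergodic kernel, every feature map, and almost every reward and initialization, their parameters stay within $O(1-\gamma)$ for all time.

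## 1 Introduction

The excursion objective (Degris et al., 2012) averages a policy's value over the states visited by a behavioral policy. Deployment performance averages it over the initial state. Mambelli et al. (2024) call the difference the on-off gap and bound its gradient by a multiple of $1-\gamma$. Their stated goal is stronger: conditions under which the two methods recover the same policy from the same initialization. They also point out that their assumptions reach beyond ergodic MDPs, since irreducibility is needed only for the policies visited during training.

A gradient bound does not settle this goal. Grönwall's inequality keeps the two runs together only for a time of order $\log\frac1{1-\gamma}$. Softmax parameters typically diverge and their gradients vanish, so a perturbation of size $1-\gamma$ may eventually decide the outcome.

Our main contribution is to identify when it does. If some deterministic policy can avoid some state, a counterexample can be built on that very transition kernel, and it survives perturbation of all rewards. Otherwise counterexamples form a null set, and the $O(1-\gamma)$ bound holds for the entire training trajectory. Two small examples complete the picture. The excursion objective can be the loser for an open set of rewards, and the null set in the ergodic case can be nonempty.

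## 2 Background

We consider a finite MDP $(\mathcal S,\mathcal A,T,r,\mu)$ with $|\mathcal A|\ge2$ and rewards in $[0,1]$. A policy $\pi$ induces a row-stochastic matrix $P_\pi$. Following Puterman (1994), the kernel $T$ is:

- *communicating* if $P_\pi$ is irreducible for policies with full support;
- *unichain* if every $P_\pi$ has a single recurrent class;
- *ergodic* if every $P_\pi$ is irreducible. It suffices to check deterministic policies.

### 2.1 Discounted Reward

Let $V_\pi$, $Q_\pi$ and $A_\pi=Q_\pi-V_\pi$ be the discounted value, action-value and advantage functions. For a start distribution $\nu$, the normalized objective and the state visitation are
$$J_\nu(\pi)=(1-\gamma)\nu^\top V_\pi,\qquad d_{\pi,\nu}^\top=(1-\gamma)\nu^\top(I-\gamma P_\pi)^{-1}.$$
The on-policy objective is $J_\mu$. For a behavioral policy $b$ with full support, the excursion objective is $J_{d_b}$, where $d_b=d_{b,\mu}$.

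### 2.2 Policy Gradient Methods

Given features $\phi:\mathcal S\times\mathcal A\to\mathbb R^k$, let $\pi_\theta(a|s)\propto e^{\langle\theta,\phi(s,a)\rangle}$. This class includes tabular softmax and state aggregation. By the policy gradient theorem (Sutton et al., 1999), with $\pi=\pi_\theta$,
$$\nabla J_\nu(\theta)=\sum_{s,a}d_{\pi,\nu}(s)\,\pi(a|s)\,A_\pi(s,a)\,\phi(s,a).\tag{1}$$
We compare the flows $\dot\theta^{\rm on}=\nabla J_\mu(\theta^{\rm on})$ and $\dot\theta^{\rm off}=\nabla J_{d_b}(\theta^{\rm off})$, started from the same $\theta_0$. Their policies are $\pi^{\rm on}(t)$ and $\pi^{\rm off}(t)$.

## 3 Problem Formulation and Related Works

We say that the two methods *align* if
$$\lim_{\gamma\to1}\ \limsup_{t\to\infty}\ \|\pi^{\rm on}(t)-\pi^{\rm off}(t)\|_\infty=0 .$$
The order of the limits matters. A gradient bound gives the statement only with the limits exchanged.

The closest positive results concern single updates, stationarity, or tabular policies. Mambelli et al. (2024) compare the gradients at one parameter. Wang et al. (2025) study the related update that weights states by their undiscounted frequencies. For general parametrizations in ergodic MDPs, they bound the limit inferior of the true gradient norm by $O(1-\gamma)$, which does not identify the policy reached. Laroche and Tachet des Combes (2021) prove optimality for tabular policies when every state receives infinite total update weight. Log-linear policies can converge to suboptimal limits even in bandits (Mei et al., 2023), so alignment cannot be deduced from optimality.

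On the negative side, Imani et al. (2018) and Nota and Thomas (2020) give counterexamples for updates that are not the gradient of the intended objective. Here both updates are exact gradients.

Our positive result borrows from work on implicit bias. Soudry et al. (2018) obtained iterated-logarithm expansions for gradient descent on convex, exponentially tailed losses. Our exponential sums have coefficients of both signs. To handle them we use a Lyapunov function inspired by the normalized margin of Lyu and Li (2020). We exclude saddles by adapting the cone argument of stable manifold theory to several time scales; see Lee et al. (2016) for saddles at finite points.

## 4 State Visitation and Long-Run Dynamics

We compare both methods with a third flow, obtained at $\gamma=1$. The first lemma is standard. All proofs are in Appendix A.

**Lemma 4.1.** If $T$ is unichain, then $J_\nu$, $d_{\pi,\nu}$ and $A_\pi$ extend smoothly to the compact set of all $(\pi,\nu,\gamma)$ with $\gamma\in[0,1]$. At $\gamma=1$ they do not depend on $\nu$: the objective is the average reward $\rho$, and the visitation is the stationary distribution.

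In a unichain MDP, the two objectives and their gradients therefore differ by $O(1-\gamma)$ uniformly in $\theta$. The next result describes how the average-reward flow goes to infinity. Write $\ell_1=\log t$, $\ell_2=\log\log t$, and so on.

**Proposition 4.2.** Let $T$ be ergodic and $\phi$ arbitrary. For almost every $r$, every solution of $\dot\theta=\nabla\rho(\theta)$ has the form
$$\theta(t)=v_1\ell_1(t)+\dots+v_m\ell_m(t)+\xi(t),$$
where $m\ge0$, the vectors $v_j$ are orthogonal, and $\xi(t)$ converges.

Ergodicity enters through the factor $d_{\pi,\nu}(s)$ in (1). When this factor stays positive, every disappearing action exerts a force proportional to its probability, with a generic coefficient. Changing the start distribution only perturbs these coefficients. When a state can be avoided, its coefficient can vanish at $\gamma=1$. The start distribution then creates a new force, which may outlast all the others.

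## 5 When Do the Methods Coincide?

We begin with the obstruction.

**Theorem 5.1.** Let $T$ be communicating but not ergodic. There exist a deterministic policy $\sigma$, a distribution $\mu$, features in $\{0,1\}^2$, nonempty open sets of rewards and of initializations, and $c>0$ with the following property. For all these rewards and initializations, every $\gamma\in[\frac12,1)$, and every $b$:

1. $\pi^{\rm on}(t)\to\sigma$.
2. At some time, $J_\nu(\pi^{\rm off})\ge J_\nu(\sigma)+c$ for every $\nu$.
3. At all later times, $J_{d_b}(\pi^{\rm off})\ge J_{d_b}(\sigma)+c$ and $\|\pi^{\rm off}-\sigma\|_\infty\ge c$.

Every policy along both runs induces an irreducible chain. If $T$ is also unichain, the gradients are uniformly $O(1-\gamma)$ apart, yet the final deployed returns differ by at least $c-O(1-\gamma)$.

For ergodic kernels we obtain much more than alignment.

**Theorem 5.2.** Let $T$ be ergodic and $\phi$ arbitrary. For almost every $r$ and almost every $\theta_0$, there are $C<\infty$ and $\gamma_0<1$ such that, for all $\gamma\in[\gamma_0,1)$, all $\mu$ and all $b$,
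$$\sup_{t\ge0}\|\theta^{\rm on}(t)-\theta^{\rm off}(t)\|\le C(1-\gamma).$$

No realizability or rank condition is placed on the features. The parameters may diverge, and the limiting policy may be suboptimal. Together, the two theorems give the following characterization.

**Corollary 5.3.** A communicating kernel is ergodic if and only if, for all $\phi$, $\mu$ and $b$, the methods align for almost every reward and almost every initialization.

**Summary.** Irreducibility along the optimization path brings the gradients together. A generic guarantee for the learned policies requires irreducibility also for the deterministic policies that training approaches.

## 6 Examples

### 6.1 The Excursion Objective Can Lose Robustly

In Theorem 5.1 the off-policy method benefits from covering states outside the support of $\mu$. The separation can go the other way, even when $\mu$ is uniform.

Take states $\{0,1,2\}$ and actions $\{0,1\}$. Action 0 moves to state 0. Action 1 follows the cycle $0\to1\to2\to0$. Let $r=(\tilde r+7)/16$, with the following rewards and features.

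| | Action 0, any state | Action 1, state 0 | Action 1, state 1 | Action 1, state 2 |
|---|---|---|---|---|
| $\tilde r$ | $0$ | $-1$ | $-6$ | $8$ |
| $\phi$ | $(0,0)$ | $(0,1)$ | $(1,0)$ | $(1,0)$ |

Let $\mu$ be uniform, and let $b$ choose action 1 with probability $1/10$. Write $p=\pi(1|1)=\pi(1|2)$ and $q=\pi(1|0)$.

**Proposition 6.1.** For all rewards near $r$ and all $\gamma<1$ near 1, the on-policy flow converges from every initialization to a policy that is optimal in every state. From every initialization with $p\le1/5$, the off-policy flow converges to a policy whose return $J_\mu$ is lower by at least $1/50$.

Thus a common maximizer and uniformly close gradients do not imply alignment.

### 6.2 Exceptional Rewards Exist in Ergodic MDPs

Let $\mathcal S=\mathcal A=\{0,1\}^2$ and $\phi(s,a)=a$. The action bits are then independent, with means $p$ and $q$. The next state is the action with each bit flipped independently with probability $1/4$. All transition probabilities are at least $1/16$, and every policy in the class reaches stationarity in one step.

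Put $\hat s_i=2s_i-\frac12$ and
$$r(s,a)=\tfrac12+\tfrac1{28}\,(8\hat s_1a_1a_2-6\hat s_2a_1-a_2).$$
Under $\mu$, let $s_2=0$ and $\Pr(s_1=1)=1/4$. Let $b$ be uniform.

**Proposition 6.2.** For every $\gamma\in(\frac12,1)$, the on-policy flow converges to $(p,q)=(1,1)$ from every initialization. From every initialization with $p\le1/4$, the off-policy flow converges to $(0,0)$, whose return is lower by more than $1/28$.

So "almost every reward" cannot be replaced by "every reward" in Theorem 5.2, however fast the chain mixes.

## 7 Discussion

The proof of Theorem 5.2 uses only that the weights in (1) are within $O(1-\gamma)$ of their values at $\gamma=1$. It therefore also covers a start distribution that changes during training, as with a replay buffer, and the undiscounted state weighting studied by Wang et al. (2025).

Our results concern exact gradients in continuous time, finite MDPs, and log-linear policies. The constants $C$ and $\gamma_0$ depend on the instance and are not explicit. Sampled gradients and nonlinear parametrizations remain open.

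## 8 Conclusions

The $O(1-\gamma)$ bound on the on-off gap extends from one update to the whole of training in ergodic MDPs, outside a null set of rewards and initializations. The null set cannot be removed, and the extension fails on every other communicating kernel. In those failures, no discount factor below 1, however large, reconciles the two methods.

## Appendix A – Proofs

We write $\Pi_W$ for orthogonal projection onto $W$, and $\operatorname{sp}f=\max f-\min f$.

### A.1 Proof of Lemma 4.1

Let $e$ be the uniform distribution and $M=I-\gamma P_\pi+\mathbf 1e^\top$. The rank-one term moves the eigenvalue $1-\gamma$ to $2-\gamma$ and leaves the others unchanged. Since 1 is a simple eigenvalue of $P_\pi$, the matrix $M$ is invertible for all $\gamma\in[0,1]$.

With $h=M^{-1}r_\pi$ we have $V_\pi=h+(e^\top h)\mathbf 1/(1-\gamma)$. Hence
$$d_{\pi,\nu}^\top=(e+(1-\gamma)\nu)^\top M^{-1},\qquad J_\nu=d_{\pi,\nu}^\top r_\pi,$$
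$$A_\pi(s,a)=r(s,a)-e^\top h+\gamma\sum_{s'}T(s'|s,a)h(s')-h(s).$$
These formulas give the extension. ∎

The same calculation shows that, for any single policy $\sigma$ with one recurrent class, there is $K\ge1$ such that
$$\operatorname{sp}\big((I-\gamma P_\sigma)^{-1}f\big)\le K\|f\|_\infty\quad\text{for all }f\text{ and all }\gamma<1.\tag{2}$$

### A.2 Proof of Proposition 4.2

We use three standard facts.

- **(F1)** Suppose $X:W\times\mathbb R^n\to W$ is smooth and its derivative in the second argument is everywhere surjective. Then for almost every $c$, all zeros of $X(\cdot,c)$ have invertible Jacobian. In particular they are isolated and countable. This is parametric transversality (Guillemin and Pollack, 1974).
- **(F2)** The limit set of a bounded continuous curve is connected. If it is countable, the curve converges.
- **(F3)** If $\langle z_n,\psi_i\rangle$ converges for each $i$ in a finite set, then the projection of $z_n$ onto the span of these $\psi_i$ converges.

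#### Removing one time scale

Let $(\psi_i)_{i\in I}$ be a finite family of vectors and let $c\in\mathbb R^I$. For a curve $z(t)$, write $u_i=e^{\langle z,\psi_i\rangle}$ and $\Sigma=\sum_iu_i$. Call $z$ an *escape* for $(\psi,c)$ if $\Sigma\to0$ and
$$\dot z=\sum_ic_i(t)u_i\psi_i+O(e^{-\delta t}),\qquad |c_i(t)-c_i|\le\varepsilon(t)+O(\Sigma),\tag{3}$$
for some $\delta>0$ and some $\varepsilon(t)\to0$ with $\int^\infty\varepsilon^2<\infty$. If $I$ is empty, an escape converges.

For nonempty $G\subseteq I$, let $W_G=\operatorname{span}\{\psi_i:i\in G\}$. Call $G$ *admissible* if some $v_G\in W_G$ satisfies $\langle v_G,\psi_i\rangle=-1$ for all $i\in G$. This vector is unique. Define, on $W_G$,
$$F_G(x)=\sum_{i\in G}c_ie^{\langle x,\psi_i\rangle}-\langle v_G,x\rangle .$$

**Lemma A.1.** Let $I\neq\emptyset$. For almost every $c$, every escape admits an admissible $G$ and a nondegenerate critical point $x$ of $F_G$ such that, with $v=v_G$ and $W=W_G$:

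- (a) $\langle v,\psi_i\rangle\le-1$ for all $i\in I$.
- (b) $\Pi_Wz(t)-v\log t\to x$.
- (c) The curve $\tau\mapsto\Pi_{W^\perp}z(e^\tau)$ is an escape for the vectors $\Pi_{W^\perp}\psi_i$ and coefficients $c_ie^{\langle x,\psi_i\rangle}$, indexed by $I'=\{i\notin G:\langle v,\psi_i\rangle=-1\}$.

*Proof.* By (F1), for almost every $c$ and every admissible $G$, the critical points of $F_G$ are nondegenerate. Also by (F1), the zeros of $x\mapsto\sum_Gc_ie^{\langle x,\psi_i\rangle}\psi_i$ on $W_G$ are isolated. This zero set is invariant under translation along $v_G$, so it is empty.

**Step 1: $\Sigma\asymp1/t$.** Let $f(z)=\sum_ic_iu_i$. We claim that $\|\nabla f\|\gtrsim\Sigma$ for large $t$. Otherwise, along some sequence $t_n\to\infty$, we have $u_i/\Sigma\to\omega_i$ with $\sum_i c_i\omega_i\psi_i=0$. Let $G$ be the support of $\omega$. Applying (F3) to $z/|\log\Sigma|$ shows that $G$ is admissible. Applying it to $z+v_G\log\Sigma$ gives $\omega_i=e^{\langle x,\psi_i\rangle}$ on $G$ for some $x\in W_G$. This is one of the zeros just excluded.

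From (3), $\frac{d}{dt}\Sigma^{-1}\lesssim1+e^{-\delta t}\Sigma^{-1}$. Grönwall's inequality gives $\Sigma\gtrsim1/t$. Hence $\dot z=\nabla f+o(\Sigma)$, and
$$\dot f\gtrsim\Sigma^2\gtrsim|\dot\Sigma|.$$
Since $f\to0$ and $\Sigma\to0$, integration from $t$ to $\infty$ gives $-f\gtrsim\Sigma$. Thus $-f\asymp\Sigma$ and $\dot f\gtrsim f^2$, which yields $\Sigma\lesssim1/t$.

**Step 2: $z/\log t$ converges.** Use the time $\tau=\log t$, with primes for derivatives. The variables $y_i=tu_i$ are bounded, and their sum is bounded away from zero. Moreover
$$z'=\sum_ic_iy_i\psi_i+\beta,\qquad \|\beta\|\lesssim\varepsilon(e^\tau)+e^{-\tau}.$$
So $\beta\to0$, and $\int\|\beta\|\,d\tau<\infty$ by Cauchy–Schwarz.

The quantities $E=\sum_ic_iy_i$ and $\hat z=z/\tau$ are bounded. We have $\langle z,\psi_i\rangle=\log y_i-\tau$, and $y_i\log y_i$ is bounded. Therefore
$$E'=E+\|z'\|^2+O(\|\beta\|),\qquad \langle\hat z,z'\rangle=-E+O(\tau^{-1}+\|\beta\|).$$
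Combining these with $\hat z'=(z'-\hat z)/\tau$ gives
$$\tau\Big(\frac E\tau-\frac{\|\hat z\|^2}2\Big)'=\|z'-\hat z\|^2+O(\tau^{-1}+\|\beta\|).$$
Consequently $\int\|z'-\hat z\|^2\,d\tau/\tau<\infty$.

Suppose $\hat z(\tau_n)\to v$ with $\tau_n\to\infty$. By Cauchy–Schwarz, $\hat z$ varies by $o(1)$ on $[\tau_n,2\tau_n]$. These intervals contain times $\tilde\tau_n$ at which $z'-\hat z\to0$. Pass to a subsequence on which $y(\tilde\tau_n)\to\tilde y$, and let $\tilde G$ be the support of $\tilde y$. Then $v=\sum_{\tilde G}c_i\tilde y_i\psi_i$ and $\langle v,\psi_i\rangle=-1$ on $\tilde G$, so $v=v_{\tilde G}$.

There are finitely many such vectors, so $\hat z\to v$ by (F2). Boundedness of $y$ gives (a).

**Step 3: $y$ converges.** Let $I_1=\{i:\langle v,\psi_i\rangle=-1\}$. Outside $I_1$, the $y_i$ decay exponentially in $\tau$. Put $\zeta=z-v\tau$, so that $y_i=e^{\langle\zeta,\psi_i\rangle}$ on $I_1$, and let
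$$F(\zeta)=\sum_{i\in I_1}c_ie^{\langle\zeta,\psi_i\rangle}-\langle v,\zeta\rangle .$$
Along the curve, $\nabla F$ is bounded and $\zeta'-\nabla F$ is integrable. Hence $F(\zeta(\tau))=\int^\tau\|\nabla F\|^2+O(1)$.

The left side is bounded along $\tilde\tau_n$, because $v\in W_{\tilde G}$ and $\log y_i(\tilde\tau_n)$ is bounded for $i\in\tilde G$. Thus $\int\|\nabla F\|^2<\infty$. As $\nabla F$ is Lipschitz in $\tau$, it tends to zero.

Every limit point $\bar y$ of $y$, with support $G$, therefore satisfies $\sum_Gc_i\bar y_i\psi_i=v$. So $v=v_G$, and (F3) gives $\bar y_i=e^{\langle x,\psi_i\rangle}$ on $G$ for a critical point $x$ of $F_G$. There are countably many such points. By (F2), $y$ converges, which proves (b).

**Step 4: the remaining coordinates.** We have $\Pi_W\nabla F(\zeta)=\nabla F_G(\Pi_W\zeta)+O(\sum_{I'}y_i)$. Nondegeneracy gives
$$\|\Pi_W\zeta-x\|\lesssim\|\nabla F\|+\sum_{i\in I'}y_i .\tag{4}$$
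For $i\in I'$, put $\tilde u_i=e^{\langle\Pi_{W^\perp}z,\psi_i\rangle}$. Then $y_i=e^{\langle\Pi_W\zeta,\psi_i\rangle}\tilde u_i$, so $\tilde u_i\asymp y_i\to0$. Projecting (3) onto $W^\perp$ removes the terms in $G$ exactly:
$$(\Pi_{W^\perp}z)'=\sum_{i\in I'}c_i(e^\tau)e^{\langle\Pi_W\zeta,\psi_i\rangle}\,\tilde u_i\,\Pi_{W^\perp}\psi_i+O(e^{-\delta'\tau})$$
for some $\delta'>0$. By (4), the new coefficients satisfy the error condition in (3). This proves (c). ∎

#### The first time scale

Let $G_0\subseteq\mathcal S\times\mathcal A$ contain at least one action at each state, and fix one such action $a_s$. For $i=(s,a)$, set
$$\psi_i=\phi(s,a)-\phi(s,a_s),\qquad w_i(\pi)=d_{\pi,\nu}(s)\,\pi(a_s|s)\,A_\pi(s,a).$$
Since advantages have mean zero, (1) becomes
$$\nabla J_\nu(\theta)=\sum_iw_i(\pi_\theta)\,e^{\langle\theta,\psi_i\rangle}\psi_i.\tag{5}$$

Now take $\gamma=1$. Let $W_0=\operatorname{span}\{\psi_i:i\in G_0\}$. For $x\in W_0$, let $\pi^0_x$ be the softmax policy restricted to $G_0$, and put $F_0(x)=\rho(\pi_x^0)$.

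This function is the inner product of $r|_{G_0}$ with the stationary state-action frequencies. By ergodicity these frequencies are positive, and their within-state log-ratios are $\langle x,\psi_i\rangle$. So the frequency map has injective derivative, and $r|_{G_0}\mapsto\nabla F_0(x)$ is onto $W_0$. By (F1), for almost every $r$ and every $G_0$, all critical points of $F_0$ are nondegenerate.

Along a trajectory, $\int\|\nabla\rho\|^2<\infty$, and $\nabla\rho\to0$ because it is Lipschitz in time. By (F3) and (1), each limit point of $\pi_{\theta(t)}$ is $\pi^0_x$ for some support $G_0$ and some critical point $x$ of $F_0$. By (F2), the policy converges to one such point, $\bar\pi=\pi^0_{x_0}$.

Let $z=\Pi_{W_0^\perp}\theta$ and $\Sigma=\sum_{i\notin G_0}e^{\langle z,\psi_i\rangle}$. Then $\Sigma\to0$ and $\pi_\theta=\pi^0_{\Pi_{W_0}\theta}+O(\Sigma)$. Nondegeneracy gives $\|\Pi_{W_0}\theta-x_0\|\lesssim\|\nabla\rho\|+\Sigma$. By (5), $z$ is an escape for the projected vectors $\psi_i$, $i\notin G_0$, with
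$$c_i=w_i(\bar\pi)e^{\langle x_0,\psi_i\rangle}.$$

#### Iteration

Given $r|_{G_0}$, there are countably many choices of $x_0$. For each, the map from the remaining rewards to $c$ is affine and invertible. Indeed, $A_{\bar\pi}(s,a)-r(s,a)$ depends only on $r|_{G_0}$, and every stationary probability is positive.

Likewise, in Lemma A.1, given $c|_G$ there are countably many choices of $x$. Each rescales $c|_{I'}$ by an invertible diagonal matrix. By Fubini's theorem and induction on $|I|$, for almost every $r$ the lemma can be applied repeatedly, along every trajectory, until the index set is empty. The exceptional sets are measurable because they are projections of Borel sets.

The iteration produces:

- a partition $G_0,\dots,G_m,R$ of $\mathcal S\times\mathcal A$, where $R$ collects the indices discarded through strict inequality in (a);
- an orthogonal decomposition $\mathbb R^k=W_0\oplus\dots\oplus W_m\oplus W_*$;
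- vectors $v_j\in W_j$ for $j\ge1$, and nondegenerate critical points $x_j\in W_j$ for $j\ge0$.

Call these data the *profile* of the trajectory. For a given $r$ there are countably many profiles.

Put $\Theta(t)=\sum_{j=1}^mv_j\ell_j(t)$ and $\xi=\theta-\Theta$, and use subscripts for components. Then $\xi_j\to x_j$ for $j\le m$. The component $\xi_*$ converges because it is a reparametrized escape with empty index set. ∎

### A.3 Proof of Theorem 5.1

**Construction.** Some deterministic policy has a recurrent class $\mathcal C\ne\mathcal S$. Let $\mathcal D=\mathcal S\setminus\mathcal C$, and let $\sigma$ agree with that policy on $\mathcal C$. On $\mathcal D$, let $\sigma$ reduce the graph distance to $\mathcal C$ with positive probability. Then $\mathcal C$ is the only recurrent class of $\sigma$, so (2) holds. Let $\mu$ be supported on $\mathcal C$.

Call an action $a\ne\sigma(s)$ a *deviation*. Give $\sigma(s)$ the feature $(0,0)$. Give deviations the feature $(1,1)$ on $\mathcal D$ and $(0,1)$ on $\mathcal C$.

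Put $x=\theta_1+\theta_2$ and $y=\theta_2$. The deviation probability $\chi(s)$ equals $p=g(x)$ on $\mathcal D$ and $q=g(y)$ on $\mathcal C$. Here $g$ is a shifted logistic function, so $g'=g(1-g)$.

Let $\bar T$ be the transition matrix of a uniformly random deviation. Let $\Delta(s)$ be the mean of $Q_\pi(s,a)-Q_\pi(s,\sigma(s))$ over deviations, and let $\alpha$ be the same quantity for $\pi=\sigma$. With $d=d_{\pi,\nu}$, the flow is
$$\dot\theta_1=X,\qquad \dot y=X+Y,\qquad \dot x=2X+Y,$$
$$X=p(1-p)\sum_{\mathcal D}d\Delta,\qquad Y=q(1-q)\sum_{\mathcal C}d\Delta .$$
For $U=V_\pi-V_\sigma$, the Bellman equations give
$$U=\chi\Delta+\gamma P_\sigma U,\tag{6}$$
$$U=\chi\alpha+\gamma P_\pi U,\tag{7}$$
$$\Delta=\alpha+\gamma(\bar T-P_\sigma)U.\tag{8}$$

If $q\le\frac12\le\gamma$, then $d(s')\ge\frac14d(s)P_\sigma(s,s')$ on $\mathcal C$. By irreducibility on $\mathcal C$, there is $\kappa\in(0,1]$ with $d(s)\ge\kappa\,d(\mathcal C)$ for all $s\in\mathcal C$. This holds for every start distribution, and also for $\pi=\sigma$. Set
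$$p_0=\frac{\kappa}{4K},\qquad \beta=\frac{p_0}{20}\max_{s\in\mathcal C}\bar T(\mathcal D|s),\qquad \eta=\frac{\kappa\beta}{16},\qquad c=\frac{p_0\kappa\beta}4 .$$
These constants are positive because $T$ is communicating.

Give reward $\frac12$ to $\sigma(s)$, reward $\frac12-\eta$ to deviations on $\mathcal C$, and reward $\frac34$ to deviations on $\mathcal D$. Then $\alpha=-\eta$ on $\mathcal C$ and $\alpha=\frac14$ on $\mathcal D$. By (2), there is an open set of rewards on which, for every $\gamma$,
$$\alpha\in[-2\eta,-\eta/2]\text{ on }\mathcal C,\qquad \alpha\in[\tfrac15,\tfrac13]\text{ on }\mathcal D.$$
Take any initialization with $q<p<\eta/(64K)$.

If $p,q\le p_0$, then (2), (6) and (8) give $\|\Delta-\alpha\|_\infty\le K\max(p,q)\|\Delta\|_\infty$. Hence
$$\|\Delta\|_\infty\le\tfrac12,\qquad \|\Delta-\alpha\|_\infty\le\tfrac K2\max(p,q)\le\tfrac18 .\tag{9}$$

**The on-policy flow is trapped.** The function $h=(I-\gamma P_\sigma)^{-1}\mathbf 1_{\mathcal D}$ vanishes on $\mathcal C$ and lies in $[0,K]$. Since $\mu^\top h=0$,
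$$d(\mathcal D)=\gamma d^\top(P_\pi-P_\sigma)h\le K\big(q+p\,d(\mathcal D)\big).$$
While $p,q\le\eta/(64K)$, this gives $d(\mathcal D)\le2Kq\le\frac12$. By (9),
$$0\le X\le Kpq,\qquad -q/2\le Y\le-\eta q/16 .$$
So $\dot x,\dot y\le-\eta q/32$. The flow stays in this region, and $y\to-\infty$. Since $\dot y\ge-q/2$, we have $\int q=\infty$, and then $x\to-\infty$. Thus $\pi^{\rm on}\to\sigma$.

**The off-policy flow reaches $p=p_0$.** Now $d\ge(1-\gamma)d_b>0$. Below, $c_\gamma$ denotes positive constants that may depend on $\gamma$ and $b$.

While $q<p\le p_0$, (9) gives $X\ge c_\gamma p$ and $|Y|\le q/2$. So $\theta_1=x-y$ increases and $q<p$ persists.

Suppose $p<p_0$ forever. If $\int q$ were finite, $\dot y\ge-q/2$ would keep $q$ bounded away from zero, which is absurd. Hence $\int p=\infty$ and $\theta_1\to\infty$. It follows that $y\to-\infty$ and $q/p\to0$. But then $\dot y\ge c_\gamma p-q/2>0$ eventually, a contradiction.

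**The off-policy flow gains a constant.** Let $u=\min_{\mathcal C}U$ and $u_{\mathcal D}=\min_{\mathcal D}U$. For $p\ge p_0$, (7) gives
$$u_{\mathcal D}\ge p_0/5+\gamma\min(u,u_{\mathcal D}).\tag{10}$$
Consider the region
$$\mathcal R=\{p\ge p_0,\ \ q\le p_0,\ \ (1-\gamma)u\le p_0/10\}.$$
There, (10) rules out $u_{\mathcal D}\le u$, and so gives $u_{\mathcal D}\ge u+p_0/10$.

Put $L=\max_{\mathcal C}|\Delta|$. Since $\mathcal C$ is closed under $\sigma$, (2) and (6) bound the span of $U$ on $\mathcal C$ by $KqL\le\kappa L/4$. By (8), for $s\in\mathcal C$,
$$\Delta(s)\ge-2\eta-\kappa L/4+\bar T(\mathcal D|s)\,p_0/20 .$$
Choosing $s$ to maximize the last term gives $L\ge\beta/2$. Hence $\Delta\ge-\kappa L/2$ on $\mathcal C$, and $\max_{\mathcal C}\Delta=L$. Therefore
$$\sum_{\mathcal C}d\Delta\ge d(\mathcal C)\,(\kappa L-\kappa L/2)\ge d(\mathcal C)\,\kappa\beta/4.\tag{11}$$
The same bound holds with $d$ replaced by any visitation distribution of $\sigma$.

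So $Y\ge c_\gamma q$ in $\mathcal R$. On the side $p=p_0$ we also have $X>0$, so the flow cannot leave through that side.

Nor can it remain in $\mathcal R$ forever. If it did, $2y-x$ would increase, since its derivative is $Y$. As $x$ is bounded below, $q$ and $Y$ would be bounded away from zero. This contradicts $\int\|\dot\theta\|^2<\infty$.

At some time, therefore, $p\ge p_0$ and one of two cases holds:

- $(1-\gamma)u\ge p_0/10\ge c$.
- The flow is in $\mathcal R$ with $q=p_0$. Solving (6) on $\mathcal C$ and applying (11) gives $(1-\gamma)u\ge c$.

In both cases (10) gives $(1-\gamma)U\ge c$ at every state. This is claim 2.

Afterwards $J_{d_b}$ cannot decrease. By (7),
$$c\le J_{d_b}(\pi)-J_{d_b}(\sigma)=\sum_sd(s)\chi(s)\alpha(s)\le p/3,$$
which proves claim 3. ∎

### A.4 Proof of Theorem 5.2

Fix a reward as in Section A.2, and fix a profile. Put $\lambda_0=1$ and $\lambda_j=\dot\ell_j=e^{-\ell_1-\dots-\ell_j}$.

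For $i\in G_j$, we have $\psi_i\in W_0\oplus\dots\oplus W_j$ and $\langle v_l,\psi_i\rangle=-1$ for $1\le l\le j$. Hence $e^{\langle\Theta,\psi_i\rangle}=\lambda_j$.

If $i\in R$ was discarded at stage $j$, then $e^{\langle\Theta,\psi_i\rangle}\le\lambda_je^{-\delta\ell_j}$ for some $\delta>0$ and all large $t$. So $\lambda_*=\sum_{i\in R}e^{\langle\Theta,\psi_i\rangle}$ is integrable and is $o(\lambda_m)$. Order the indices as $0<\dots<m<*$.

**Estimates.** Let $H_{jl}$ be the blocks of $H=\nabla^2\rho(\Theta(t)+\xi)$. Let $B_j$ be the nonsingular Hessian at the critical point $x_j$ found at stage $j$. Uniformly for bounded $\xi$, large $t$ and all $\nu$,
$$\|H_{jl}\|\lesssim\min(\lambda_j,\lambda_l),\qquad \|\Pi_{W_j}(\nabla J_\nu-\nabla\rho)\|\lesssim(1-\gamma)\lambda_j .\tag{12}$$
Indeed, every exponential that survives projection of (5) onto $W_j$ is $O(\lambda_j)$. By Lemma 4.1, the coefficients have bounded derivatives in $\theta$ and $\gamma$. Symmetry of the Hessian supplies the minimum.

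Furthermore, as $t\to\infty$ and $(\xi_0,\dots,\xi_m)\to(x_0,\dots,x_m)$ with $\xi_*$ bounded,
$$H_{jj}/\lambda_j\to B_j\qquad(0\le j\le m).\tag{13}$$
To see this, note that $\pi_\theta$ is a smooth function of $\Pi_{W_0}\theta$ and of the vanishing quantities $e^{\langle\theta,\psi_i\rangle}$, $i\notin G_0$. This gives the case $j=0$. For $j\ge1$, it shows that the derivatives of $w_i(\pi_\theta)$ along $W_j$ tend to zero. Differentiating (5) then leaves the limit
$$\sum_{i\in G_j}w_i(\bar\pi)\,e^{\langle x_0+\dots+x_j,\psi_i\rangle}(\Pi_{W_j}\psi_i)(\Pi_{W_j}\psi_i)^\top=B_j .$$

**Unstable profiles attract a null set.** Suppose some $B_j$ has a positive eigenvalue. Let $\Omega$ act as the matrix sign of $B_j$ on each $W_j$, and as $-I$ on $W_*$. Put $\Lambda(z)=\langle z,\Omega z\rangle$. For an integer $N$, consider the convex set
$$\mathcal U=\{\xi:\ \|\xi_j-x_j\|\le\varepsilon\text{ for }j\le m,\ \ \|\xi_*\|\le N\}.$$
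For small $\varepsilon$, large $t$ and $\xi\in\mathcal U$, we claim that $\Lambda(z)\ge0$ implies $\langle\Omega z,Hz\rangle\ge0$. There are three contributions.

- By (13), the diagonal blocks with $j\le m$ contribute at least a positive multiple of $\sum_{j\le m}\lambda_j\|z_j\|^2$.
- The blocks with $j<l\le m$, and their transposes, have norm $o(\sqrt{\lambda_j\lambda_l})$.
- The blocks involving $W_*$ contribute $o(\lambda_m)\|z\|^2$, and $\Lambda(z)\ge0$ implies $\|z\|^2\le2\sum_{j\le m}\|z_j\|^2$.

The first contribution dominates, which proves the claim.

Take two trajectories with this profile whose remainders $\xi$ stay in $\mathcal U$ from a large integer time $t_1$ onward. Their difference solves $\dot z=\bar Hz$, where $\bar H$ averages $H$ over the segment between them. If $\Lambda(z(t_1))>0$, then $\Lambda(z(t))$ never decreases. This is impossible, because $z_j\to0$ for every $j\le m$.

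So $\Lambda(z(t_1))\le0$ for every such pair. The positions at time $t_1$ thus lie on a Lipschitz graph over the negative eigenspace of $\Omega$. That eigenspace is a proper subspace, so the graph is null. Its preimage under the time-$t_1$ flow, a diffeomorphism, is also null.

Take the countable union over $N$, $t_1$ and profiles. For almost every $\theta_0$, all the $B_j$ of its profile are negative definite.

**Stable profiles are tracked forever.** Fix such a $\theta_0$ and any $\nu$. Let $z$ be the difference between the flows of $J_\nu$ and $\rho$ started at $\theta_0$.

Choose $a,\varepsilon>0$ such that, for large $t$, both (12) and $H_{jj}\preceq-a\lambda_jI$ for $j\le m$ hold within distance $\varepsilon$ of the trajectory of $\rho$. Let $t_0$ be large, and let $[t_0,t_1]$ be an interval on which $\|z\|\le\varepsilon$. Put $M_j=\sup_{[t_0,t_1]}\|z_j\|$ and $M=M_0+\dots+M_m+M_*$.

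For $j\le m$, wherever $z_j\ne0$,
$$\frac d{dt}\|z_j\|\le\lambda_j\Big(-a\|z_j\|+C\sum_{l<j}M_l+\omega M+C(1-\gamma)\Big).$$
Integrability of $\lambda_*$ also gives
$$M_*\le\|z(t_0)\|+\omega\,(M+1-\gamma).$$
Here $C$ does not depend on $t_0$, and $\omega=\omega(t_0)\to0$ as $t_0\to\infty$.

The differential inequality implies
$$M_j\le\|z(t_0)\|+a^{-1}\Big(C\sum_{l<j}M_l+\omega M+C(1-\gamma)\Big).$$
Induction on $j$ yields
$$M\le C'\big(\|z(t_0)\|+1-\gamma+\omega M\big),$$
with $C'$ independent of $t_0$ and $t_1$.

Fix $t_0$ so that $C'\omega\le\frac12$. By Lemma 4.1 and Grönwall's inequality, $\|z\|=O(1-\gamma)$ on $[0,t_0]$. Hence $M=O(1-\gamma)$, uniformly in $t_1$ and $\nu$. For $\gamma$ near 1 this is below $\varepsilon/2$, so by continuity the bound holds for all time.

Applying it to $\nu=\mu$ and to $\nu=d_b$ proves the theorem. ∎

### A.5 Proofs of Propositions 6.1 and 6.2

In both examples $p$ and $q$ are the logistic functions of $\theta_1$ and $\theta_2$. Up to a constant rescaling of time,
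$$\dot\theta_1=p(1-p)X(p,q),\qquad \dot\theta_2=q(1-q)Y(p,q),$$
with $X$ and $Y$ continuous on $[0,1]^2$.

**Lemma A.2.**

1. Suppose $Y$ has the sign of $p-p_1$ for some $p_1\in(0,1)$, and $X>0$ on $\{q=0\}\cup\{p\ge p_1\}$. Then every trajectory tends to $(1,1)$.
2. Suppose $X,Y<0$ on $\{p\le p_2\}$. Then every trajectory starting there tends to $(0,0)$.

*Proof.* Part 2 follows from compactness. For part 1, suppose $p<p_1$ forever, so that $q$ decreases. Either $q\to0$, or $\int|Y|<\infty$ and hence $p\to p_1$. In both cases $X$ is eventually bounded below by a positive constant. This forces $p\to1$, a contradiction. Once $p\ge p_1$, both coordinates increase to 1. ∎

*Proof of Proposition 6.1.* Work with $\tilde r$, and let $\Delta_s=Q_\pi(s,1)-Q_\pi(s,0)$. Then $Y=d(0)\Delta_0$ and $X=d(1)\Delta_1+d(2)\Delta_2$.

For any reward, the Bellman equations give
$$\Delta_0=\frac{f(p)}{1+\gamma q+\gamma^2pq},$$
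where $f$ is a quadratic whose coefficients are continuous in $\gamma$ and the reward. At $\gamma=1$ and the stated reward,
$$f(p)=8p^2-6p-1,\qquad \Delta_1=8p-6-q\Delta_0,\qquad \Delta_2=8.$$
Here $f$ has one root in $[0,1]$. It is simple and lies in $(\frac78,1)$. Direct substitution gives:

- $\Delta_1\ge\frac12$ when $p\ge\frac78$;
- $\Delta_1+\Delta_2\ge2$ when $q=0$;
- $\Delta_1+\Delta_2/3<0$ when $p\le\frac15$.

The kernel is unichain. By Lemma 4.1, these signs persist for nearby rewards and discount factors.

On-policy, $q=0$ gives $d(1)=(1-\gamma)/3\le d(2)$, so $X>0$ there. Part 1 of Lemma A.2 applies. At the limit $(1,1)$ every $\Delta_s$ is positive, so this policy is optimal in every state.

Off-policy, $d(2)=(1-\gamma)d_b(2)+\gamma p\,d(1)$ and $d(1)\ge(1-\gamma)d_b(1)$. Moreover $d_b(2)/d_b(1)\to1/10$ as $\gamma\to1$. Hence $d(2)/d(1)\le\frac13$ when $p\le\frac15$ and $\gamma$ is near 1. Part 2 of Lemma A.2 applies.

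Under $\tilde r$, the two limits have average rewards $\frac13$ and $0$. Under $r$ they differ by $1/48$, and continuity gives the stated bound. ∎

*Proof of Proposition 6.2.* After action $a$, the next $\hat s_i$ has mean $a_i$. With $m_i=\mathbb E_\nu\hat s_i$, it follows that
$$28\big(J_\nu-\tfrac12\big)=q\big[\gamma(8p^2-6p)+8(1-\gamma)m_1p-1\big]-6(1-\gamma)m_2\,p .$$

For $\mu$, we have $(m_1,m_2)=(0,-\frac12)$. So
$$X=\gamma q(16p-6)+3(1-\gamma),\qquad Y=\gamma(8p^2-6p)-1 .$$
Part 1 of Lemma A.2 applies, with $p_1\in(\frac34,1)$.

For $d_b$, we have $(m_1,m_2)=(\frac\gamma2,\gamma-\frac12)$. When $p\le\frac14$,
$$X=\gamma q\big(16p-6+4(1-\gamma)\big)-6(1-\gamma)(\gamma-\tfrac12)<0,\qquad Y\le-1 .$$
Part 2 of Lemma A.2 applies.

Finally, $J_\mu(1,1)-J_\mu(0,0)=(2-\gamma)/28>1/28$. ∎
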